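# Adaptive Sparsity, at What Cost? Active Dimensions of VAEs with Piecewise Rational Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a variational autoencoder (VAE) adapt its sparsity to each sample if it is simply given a nonlinear decoder? Lu et al. (2025) introduced the gated model VAEase on the premise that this is difficult. We quantify the difficulty for decoders that are rational of degree $D$ on each of $M$ pieces, with unrestricted coefficients and latent width. Active dimensions are counted by the leading coefficient of the optimal population loss as the decoder variance vanishes.

Suppose each sample contains $k$ features whose presence can be detected by affine functions, and the set of features has entropy $H$. We prove that the count exceeds the mean manifold dimension by at least $k\big(e^{(H-\log M-2k)/(3kD)}-1\big)$, even with exact posteriors. For polynomial decoders of large degree, on polynomially parametrized manifolds with $H\ge4k$, the excess is $\Theta(H/D)$. On uniformly random $k$-sparse combinations of $n\ge 2k$ linearly independent atoms, a polynomial decoder of fixed degree uses $\Theta_D(k(n/k)^{1/D})$ dimensions, whereas VAEase uses exactly $k$ with a linear decoder. Finally, on manifolds with distinct Zariski closures and parametrizations of degree at most $D$, the excess vanishes if and only if the decoder is allowed one piece per manifold. The lower bounds rest on a Kraft-type inequality for moment determinants.

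## 1. Introduction

Sparse autoencoders describe each sample by a few latent coordinates, and they choose those coordinates sample by sample. This suits data lying on a union of low-dimensional manifolds. VAEs also prune their latent space, by returning unneeded coordinates to the prior (Dai et al., 2018; Dai & Wipf, 2019). However, Lu et al. (2025) observed that a VAE tends to prune the same coordinates for every input. Their VAEase model restores adaptivity by gating each latent with its posterior standard deviation.

The case for the gate depends on what an ungated decoder can do, and only the extremes have been analyzed. A linear decoder pays for the entire span of the data. For nonlinear decoders, Lu et al. give one example of failure with a single latent coordinate. They also argue informally that a nonlinear decoder could adapt by devoting some latents to naming the active ones, at the price of substantial complexity. This leaves open how many latents, and how much complexity, are required.

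We answer both questions, up to constants, for piecewise rational decoders in the limit of vanishing decoder variance. Our contributions are as follows.

- **A general lower bound.** For data with affinely detectable features, the entropy of the manifold label must be paid for with decoder pieces, decoder degree, or extra active dimensions (Theorem 4.3). The bound holds for every latent width, every size of coefficients, and every posterior family.

- **Matching constructions.** Diagonal Gaussian encoders attain the order $H/D$ on polynomially parametrized manifolds at large degree (Theorem 4.4). For uniform sparse coding with independent atoms, they attain the whole tradeoff up to a constant in the exponent (Theorem 4.6). For overcomplete dictionaries, our lower bounds involve the Kruskal rank in place of the number of atoms.

- **A separation from gating.** On distinct polynomially parametrized manifolds, no finite degree compensates for having fewer pieces than manifolds (Theorem 4.5). On $k$-sparse data, an ungated decoder therefore needs $\binom nk$ pieces to match VAEase with a single linear map.

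The paper is theoretical. It concerns optimal values of the population loss, and makes no claim about what training finds.

## 2. Basics of Variational Sparse Autoencoding

### 2.1 VAE and VAEase formulations

Let $\omega$ be the data distribution on $\mathbb R^d$, and let $p=\mathcal N(0,I_\kappa)$ be the prior. A VAE has an encoder $q(\cdot|x)$ and a decoder $\mathcal N(g(z),\gamma I)$. Its loss is
$$
\mathcal L=\tfrac d2\log(2\pi\gamma)+\mathcal E,\qquad \mathcal E=\frac{\mathcal R}{2\gamma}+\mathcal K, \tag{1}
$$
where
$$
\mathcal R=\int \mathbb E_{q(z|x)}\|x-g(z)\|^2\,\omega(dx),\qquad
\mathcal K=\int \mathrm{KL}\big(q(\cdot|x)\,\|\,p\big)\,\omega(dx).
$$
The standard encoder is $\mathcal N(\mu(x),\operatorname{diag}\sigma(x)^2)$. If $q$ instead ranges over all Markov kernels, the infimum of (1) is the exact negative log-likelihood. VAEase uses the standard encoder and evaluates $g$ at $\tilde z=(1-\sigma(x))\odot z$.

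### 2.2 What is known about the dimension a VAE finds

**Linear decoders.** These reproduce probabilistic PCA (Dai et al., 2018; Lucas et al., 2019). On a union of subspaces, the number of active dimensions is the dimension of the span (Lu et al., 2025, Appendix E.5).

**Nonlinear decoders.** Sufficiently flexible decoders recover the dimension of a single manifold, and conditioning variables extend this to unions (Zheng et al., 2022). Koehler et al. (2022) show that solutions with too many active dimensions can also send the loss to $-\infty$. They do not compare rates of divergence, which is our subject. Corollary 4.6 of Lu et al. treats a point lying on a line, with $\kappa=1$. Salmona et al. (2022) give a different obstruction to fitting mixtures, in terms of the generator's Lipschitz constant.

### 2.3 Polynomial maps

Polynomial decoders have recently been used in sparse autoencoders (Koromilas et al., 2026). Two older lines of work bear on their capacity.

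The first is dimension counting. A low-degree map with few inputs cannot have too rich an image (Raz, 2010). The expression $k(n/k)^{1/D}$ arises from such counting in data structures for set membership (Buhrman et al., 2002; Radhakrishnan et al., 2002). These arguments bound the *number* of inputs, whereas a VAE may have arbitrarily many, each specified to arbitrarily low precision.

The second is anti-concentration. Carbery & Wright (2001) bound the probability that a polynomial is small, and Kosov & Zhukova (2026) give a vector-valued extension. Such estimates concern one small set at a time, and one component can be cheap. For example, the decoder $z_0^{D-1}(z_1,\dots,z_d)$ reaches all of $\mathbb R^d$ and encodes the origin with only $1/(D-1)$ of a dimension, in the sense defined next. Our bounds show that many components cannot all be cheap at once.

## 3. Counting Active Dimensions

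Throughout, logarithms are natural unless marked otherwise, and
$$
\eta=\sqrt\gamma,\qquad \Lambda=\log(1/\eta).
$$
For a standard encoder with bounded second moments,
$$
\frac{\mathcal K}{\Lambda}=\int\sum_{j=1}^\kappa\frac{\log\sigma_j^2(x)}{\log\gamma}\,\omega(dx)+o(1).
$$
An active coordinate, with $\sigma_j^2\asymp\gamma$, contributes $1$. An inactive coordinate, with $\sigma_j^2\asymp1$, contributes $0$.

Nonlinear decoders also make intermediate values useful. For odd $D$, the map $z\mapsto(z_1^D,\dots,z_n^D)$ reproduces a zero entry with squared error $O(\gamma)$ as soon as $\mu_j=0$ and $\sigma_j^2=\gamma^{1/D}$. It therefore encodes $k$-sparse vectors with a count of $k+(n-k)/D$. The following definitions allow such fractional activity.

**Definition 3.1 (Decoder class).** For integers $D,M\ge1$, a map $g:\mathbb R^\kappa\to\mathbb R^d$ belongs to $\mathcal G(D,M)$ if $\mathbb R^\kappa$ has a partition into at most $M$ Borel *pieces*, on each of which $g=P/P_0$. Here $P$ is a polynomial map, $P_0$ is a polynomial without zeros on that piece, and both have degree at most $D$.

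Polynomial decoders have $M=1$. A ReLU network with $M$ linear regions belongs to $\mathcal G(1,M)$.

**Definition 3.2 (Optimal active dimension).**
$$
\Delta_{D,M}=\inf_{\kappa}\ \liminf_{\gamma\to0}\ \inf_{g\in\mathcal G(D,M),\ q}\ \frac{\mathcal E}{\Lambda},
$$
where $q$ ranges over standard encoders with measurable $\mu$ and $\sigma$.

Thus the best achievable loss scales as $\frac12(d-\Delta_{D,M})\log\gamma$. The coefficients and pieces of $g$ may depend on $\gamma$ in any way.

All our lower bounds on $\Delta_{D,M}$ remain valid when $q$ ranges over all Markov kernels. All our upper bounds hold with $\limsup$ in place of $\liminf$, and they use decoders that are polynomial on each piece. In particular, every bound on $\Delta_{D,1}$ also holds for the class of polynomial decoders.

**Table 1.** *Active dimensions on uniformly random $k$-sparse combinations of $n\ge2k$ independent atoms.* Here $Q=(n/k)M^{-1/k}$. The first row was known.

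| Model | Decoder | Active dimensions |
|---|---|---|
| VAE | linear | $n$ |
| VAE | polynomial, fixed degree $D$ | $\Theta_D\big(k(n/k)^{1/D}\big)$ |
| VAE | polynomial, $D\ge\log(n/k)$ | $k+\Theta\big(k\log(n/k)/D\big)$ |
| VAE | degree $D$, $M$ pieces, $Q\ge55$ | $k\,Q^{\Theta(1/D)}$ |
| VAE | degree $D$, $M$ pieces | equal to $k$ iff $M\ge\binom nk$ |
| VAEase | linear | $k$ |

## 4. Comparative Analysis

We first fix the data assumptions. We then treat general unions of manifolds and specialize to sparse coding. All proofs are in Appendix A.

### 4.1 Preliminaries

**Definition 4.1 (Data on a union of manifolds).** The data law is a finite mixture $\omega=\sum_{S\in\mathcal S}\alpha_S\omega_S$ with all $\alpha_S>0$. Each $\omega_S$ has compact support and gives mass at most $Ct^{r_S}$ to every ball of radius $t$. We write
$$
\bar r=\sum_S\alpha_Sr_S,\qquad H=\sum_S\alpha_S\log(1/\alpha_S).
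$$
The data are *polynomially parametrized* if each $\omega_S$ is the law of $\psi_S(v)$, where $\psi_S:\mathbb R^{r_S}\to\mathbb R^d$ is polynomial and $v$ is a bounded random vector with a density. For $r_S=0$ this means a point mass.

The ball condition holds for any bounded density on a compact $r_S$-dimensional submanifold. An ideal adaptive code uses $\bar r$ dimensions on average.

**Definition 4.2 (Detectable features).** Such data have *$k$ detectable features* if the labels $S$ are $k$-element subsets of $[n]$, and there are affine functions $\ell_1,\dots,\ell_n$ such that, $\omega_S$-almost surely,
$$
\ell_j(x)\ne0\iff j\in S.
$$

For example, let $V_1,\dots,V_n$ be linearly independent subspaces, and let $x=\sum_{j\in S}x_j$ with $0\neq x_j\in V_j$. A generic linear functional on $V_j$, extended by zero to the other subspaces, serves as $\ell_j$. Each $x_j$ may lie on a curved manifold. The case $k=1$ includes a union of independent subspaces.

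### 4.2 Properties of global solutions

**Theorem 4.3.** *All data as in Definition 4.1 satisfy $\Delta_{D,M}\ge\bar r$. If the data have $k$ detectable features, then*
$$
\Delta_{D,M}\ \ge\ \bar r+k\left[\exp\left(\frac{H-\log M-2k}{3kD}\right)-1\right]. \tag{2}
$$
*If moreover $S$ is uniform over all $k$-subsets of $[n]$, with $n\ge2k$, then*
$$
\Delta_{D,1}\ \ge\ \bar r+\frac k8\left(\lfloor n/k\rfloor^{1/D}-1\right). \tag{3}
$$

A discrete latent could name the manifold for $H$ nats, which is negligible as $\gamma\to0$. With a Gaussian prior, the pieces of the decoder can absorb $\log M$ of these nats. Apart from the $2k$ term, the remainder must be paid for in multiples of $\Lambda$, like additional dimensions of the data. At large degree, this is the correct exchange rate.

**Theorem 4.4.** *For polynomially parametrized data,*
$$
\limsup_{D\to\infty}D\,(\Delta_{D,1}-\bar r)\le9+27H .
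$$
*If such data have $k$ detectable features and $H\ge4k$, then for all sufficiently large $D$,*
$$
\frac{H}{6D}\le\Delta_{D,1}-\bar r\le\frac{30H}{D}.
$$

The next result identifies when there is no excess at all. It does not require detectable features, so the manifolds may be nested or linearly dependent.

**Theorem 4.5.** *Suppose the data are polynomially parametrized, $\deg\psi_S\le D$ for all $S$, and the images of the $\psi_S$ have pairwise distinct Zariski closures. Then $\Delta_{D,M}=\bar r$ if and only if $M\ge|\mathcal S|$.*

In particular, on two or more distinct affine subspaces, every VAE with a polynomial decoder of bounded degree overcounts, whatever its width.

### 4.3 Sparse coding with and without the gate

**Theorem 4.6.** *Let $x=Ws$, where every $n_0$ columns of $W\in\mathbb R^{d\times n}$ are linearly independent and $2k\le n_0\le n$. Let the support of $s$ be a uniform $k$-subset of $[n]$. Given the support, let the nonzero entries have a bounded, compactly supported joint density.*

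*(a) For every $D$,*
$$
k+\frac k8\left(\lfloor n_0/k\rfloor^{1/D}-1\right)\le\Delta_{D,1}\le k\min\left\{D\big\lceil(n/k)^{1/D}\big\rceil,\ (n/k)^{192/D}\right\}.
$$

*(b) Put $Q_0=(n_0/k)M^{-1/k}$ and $Q=(n/k)M^{-1/k}$. If $Q_0\ge55$, then*
$$
k\,Q_0^{1/(6D)}\le\Delta_{D,M}\le k\,Q^{384/D}.
$$

*(c) For VAEase with affine decoders and any fixed $\kappa\ge n$, the optimal value of $\mathcal E/\Lambda$ tends to $k$ as $\gamma\to0$.*

For independent atoms $n_0=n$, which together with Theorem 4.5 gives Table 1. The aggregated dimension $n$ is thus specific to linear decoders: a quadratic decoder already lowers it to order $\sqrt{nk}$. Coming within a constant factor of $k$ with a single piece requires degree of order $\log(n/k)$, and that order suffices.

The gate of VAEase is itself a multiplication, but Theorem 4.6 shows that no fixed number of multiplications among the sampled latents can replace it. The gate's advantage is that $\sigma(x)$ reaches the decoder without noise.

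The lower bound also has consequences that involve no union of manifolds.

**Corollary 4.7.**

*(a) If $\omega$ is any distribution on $\mathbb R^d$ that gives zero mass to every affine hyperplane, then $\Delta_{D,1}\ge\frac18\big((d+1)^{1/D}-1\big)$.*

*(b) Fix $\kappa$ and affinely independent points $x_1,\dots,x_n$, with $n\ge2$. Suppose that, along a sequence $\eta\to0$, polynomial maps $g_\eta$ of degree at most $D$ satisfy $p\{\|g_\eta(z)-x_i\|\le\eta\}\ge\eta^a$ for every $i$. Then $n\le(1+8a)^D$.*

Part (a) applies even to a single curve. Part (b) is an anti-concentration estimate for many values simultaneously.

### 4.4 How the lower bound works

To a measure $\nu$ on latent space we attach a potential $\Phi(\nu)$, the normalized negative log-determinant of its moment matrix. It measures how small polynomials can be on $\nu$. The proof has three steps.

1. The KL cost of $\nu$ is at least a multiple of $\Phi(\nu)$, up to lower-order terms.
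2. The decoder supplies low-degree polynomials that separate the posteriors of different manifolds. There are too few polynomials for all these posteriors to have small potential. This yields a Kraft-type inequality for the drop in $\Phi$ when they are merged.
3. Merging one feature at a time makes the drops add, and the chain rule for entropy produces $H$.

The degree of the moment matrix is taken proportional to $\kappa+1$. This choice makes the latent width cancel.

## 5. Conclusions

For piecewise rational decoders and detectable features, the failure of adaptive sparsity in VAEs is governed by the entropy of the support, the degree of the decoder, and its number of pieces. The obstruction is present in the exact likelihood, so a better encoder cannot remove it. On sparse coding data the VAEase gate removes it entirely.

The results are asymptotic in $\gamma$, and the constants are not optimized. They do not cover transcendental activations such as GELU or softmax. They impose no obstruction on a ReLU network with at least as many regions as there are manifolds. Our constructions use measurable encoders and, for $M>1$, decoders that may jump between pieces. For strongly overcomplete dictionaries, the gap between $n_0$ and $n$ in Theorem 4.6 remains open.

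## Appendix A. Technical Proofs

Write $K(\nu)=\mathrm{KL}(\nu\|p)$. We use two standard facts, the data-processing and Donsker–Varadhan inequalities:
$$
\mathrm{KL}(\nu\|\nu')\ge\nu(B)\log\frac1{\nu'(B)}-\log2, \tag{4}
$$
$$
\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^f. \tag{5}
$$

For a lower bound it suffices to fix $\kappa$ and consider a sequence of models with $\gamma\to0$ and $\mathcal E=O(\Lambda)$. Then
$$
\mathcal R=O(\eta^2\Lambda),\qquad \mathcal K=O(\Lambda). \tag{6}
$$
The encoders are arbitrary Markov kernels. Implied constants may depend on fixed quantities, including $\kappa$, but never on the coefficients or pieces of $g$.

### A.1 Isolating the cost of the label

Let $\mathcal F$ be a finite family of polynomials on $\mathbb R^d$. Assume that for each $f\in\mathcal F$ and each $S$, either $f=0$ or $f\ne0$ holds $\omega_S$-almost surely.

**Lemma A.1.** *Under (6), for small $\gamma$ there are, for each $S$, a piece $\pi(S)$ and a probability measure $\nu_S$ concentrated on $\pi(S)\cap[-\Lambda,\Lambda]^\kappa$, such that*
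$$
\mathcal K\ge\bar r\Lambda+\sum_S\alpha_SK(\nu_S)-o(\Lambda). \tag{7}
$$
*Moreover, for each $f\in\mathcal F$, $\nu_S$-almost surely,*
$$
|f\circ g|\le\Lambda^2\eta\ \text{ if } f=0\ \omega_S\text{-a.s.},\qquad |f\circ g|\ge1/\Lambda\ \text{ otherwise}. \tag{8}
$$

*Proof.* Fix $S$. Draw $X\sim\omega_S$ and $Z\sim q(\cdot|X)$, and let $\bar\nu_S$ be the law of $Z$. Since $\alpha_S>0$, the bounds (6) hold for this component. We have
$$
\mathbb E\,\mathrm{KL}(q(\cdot|X)\|p)=I(X;Z)+K(\bar\nu_S).
$$

The event $B=\{\|X-g(Z)\|\le\Lambda\eta\}$ has probability $1-O(1/\Lambda)$ by Markov's inequality. Under the product of the marginals, it has probability at most $C(\Lambda\eta)^{r_S}$. So (4) gives $I(X;Z)\ge r_S\Lambda-o(\Lambda)$.

Let $G$ be the set of $z\in[-\Lambda,\Lambda]^\kappa$ at which (8) holds for all $f\in\mathcal F$. We claim that $\bar\nu_S(G)\to1$. On $B$ we have $|f(g(Z))-f(X)|=O(\Lambda\eta)$, because $X$ is bounded. If $f(X)\neq0$ almost surely, then $|f(X)|\ge2/\Lambda$ with probability tending to one. Finally, the complement of the cube has prior mass at most $2\kappa e^{-\Lambda^2/2}$. By (4) and $K(\bar\nu_S)=O(\Lambda)$, its $\bar\nu_S$-mass is $O(1/\Lambda)$. This proves the claim.

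Partition $\mathbb R^\kappa$ into $G^c$ and the intersections of $G$ with the pieces. Summing over the cells $A$ of positive mass,
$$
\sum_A\bar\nu_S(A)\,K\big(\bar\nu_S(\cdot|A)\big)=K(\bar\nu_S)+\sum_A\bar\nu_S(A)\log\frac1{\bar\nu_S(A)}\le K(\bar\nu_S)+\log(M+1).
$$
All terms on the left are nonnegative. Hence some cell $A\subseteq G$ satisfies
$$
K\big(\bar\nu_S(\cdot|A)\big)\le\frac{K(\bar\nu_S)+\log(M+1)}{\bar\nu_S(G)}=K(\bar\nu_S)+o(\Lambda).
$$
Take $\nu_S=\bar\nu_S(\cdot|A)$ and average over $S$. ∎

In particular $K(\nu_S)=O(\Lambda)$, so $\nu_S$ is absolutely continuous.

### A.2 Moment determinants

Fix a rational $\lambda>0$. We may append latents that follow the prior and are ignored by $g$, without changing the loss. Doing so before applying Lemma A.1, we can assume that
$$
\lambda=(\kappa+1)/T\quad\text{for a positive integer }T.
$$

Let $\mathcal P_T$ be the space of polynomials of degree at most $T$ on $\mathbb R^\kappa$, and let $n_T=\dim\mathcal P_T$. We need two facts about it. First,
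$$
\frac{n_{T+u}}{n_T}=\prod_{i=1}^u\Big(1+\frac{\kappa}{T+i}\Big)\le(1+\lambda)^u. \tag{9}
$$
Second, over the monomials $z^\beta\in\mathcal P_T$, each exponent $\beta_j$ has average $1/\lambda$. This follows by symmetry after adding the slack exponent $T-|\beta|$.

For a nonzero, finite, absolutely continuous measure $\nu$ with compact support, define
$$
\Phi(\nu)=-\frac1{2n_T}\log\det\Big[\int z^{\beta+\beta'}d\nu\Big]_{|\beta|,|\beta'|\le T}.
$$
If $\nu$ has mass $O(1)$ and is supported in $[-\Lambda,\Lambda]^\kappa$, Hadamard's inequality gives
$$
\Phi(\nu)\ge-O(\log\Lambda). \tag{10}
$$

The next proof factors the determinant in lexicographic order, as in the theory of transfinite diameter (Zaharjuta, 1975).

**Lemma A.2.** *If $\nu$ is a compactly supported probability measure with $K(\nu)=O(\Lambda)$, then $K(\nu)\ge\lambda\Phi(\nu)-O(\log\Lambda)$.*

*Proof.* Let $K_j$ be the expected divergence from $\mathcal N(0,1)$ of the conditional law of $z_j$ given $z_1,\dots,z_{j-1}$. By the chain rule, $\sum_jK_j=K(\nu)$. Put $t=1-1/\Lambda$ and $c=\log(1+\Lambda)$. For a standard normal $\varepsilon$ and any $a\in\mathbb C$,
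$$
\mathbb E|\varepsilon-a|^{-t}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1|y|^{-t}dy\le e^c. \tag{11}
$$

Order the monomials lexicographically, comparing exponents of $z_\kappa$ first. We claim that a polynomial $F$ with leading term exactly $z^\beta$ satisfies
$$
\mathbb E_\nu\log|F|\ge-\frac1t\sum_j\beta_j(K_j+c). \tag{12}
$$
For almost every $(z_1,\dots,z_{\kappa-1})$, factor $F=F_1\prod_{i=1}^{\beta_\kappa}(z_\kappa-a_i)$ over $\mathbb C$. Here $F_1$ is a polynomial in the earlier variables, with leading term $z_1^{\beta_1}\cdots z_{\kappa-1}^{\beta_{\kappa-1}}$. Apply (5) and (11) to the conditional law of $z_\kappa$ and the function $-t\log|z_\kappa-a_i|$. Summing over the roots and integrating gives
$$
\mathbb E_\nu\log|F|\ge\mathbb E_\nu\log|F_1|-\beta_\kappa(K_\kappa+c)/t.
$$
Induction on the number of variables proves (12).

Gram–Schmidt in this order writes the moment determinant as $\prod_\beta\|F_\beta\|_{L^2(\nu)}^2$, where $F_\beta$ has leading term $z^\beta$. By Jensen's inequality, $\log\|F_\beta\|_{L^2(\nu)}\ge\mathbb E_\nu\log|F_\beta|$. Averaging (12) over $\beta$ yields
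$$
\Phi(\nu)\le\frac{K(\nu)+\kappa c}{\lambda t},
$$
which proves the lemma. ∎

**Lemma A.3 (Kraft-type inequality).** *Let $\nu_1,\dots,\nu_N$ be measures for which $\Phi$ is defined, let $\nu=\sum_j\nu_j$, and let $0<\zeta<1$. Suppose $\chi_1,\dots,\chi_N$ are polynomials of degree at most $D$ such that, $\nu_j$-almost everywhere,*
$$
\chi_j\ne0\quad\text{and}\quad|\chi_i|\le\zeta N^{-1/2}|\chi_j|\ \text{ for all } i\ne j.
$$
*Put $\rho=(1+\lambda)^D$ and $b_j=\big(\Phi(\nu_j)-\Phi(\nu)\big)/\log(1/\zeta)$. Then*
$$
\sum_j\rho^{-2b_j}\le1+\rho,\qquad \sum_jb_j\ge N-\rho. \tag{13}
$$

*Proof.* Give $\mathcal P_T$ the $L^2(\nu)$ norm. The natural map $\mathcal P_T\to L^2(\nu_j)$ is an injective contraction. Write its singular values as $\zeta^{\theta_{j,1}},\dots,\zeta^{\theta_{j,n_T}}$, with $\theta_{j,a}\ge0$. The product of their squares is the ratio of the moment determinants of $\nu_j$ and $\nu$. Hence $b_j$ is the average of $\theta_{j,a}$ over $a$.

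Let $B_0:\mathcal P_T^N\to\bigoplus_jL^2(\nu_j)$ be the direct sum of these maps. For an integer $u\ge1$, define $B_u$ between the same spaces by
$$
(B_uF)_j=\chi_j^{-u}\sum_{i=1}^N\chi_i^uF_i,\qquad F=(F_1,\dots,F_N).
$$
By Cauchy–Schwarz,
$$
\|(B_u-B_0)F\|^2\le\sum_jN\Big(\frac{\zeta^2}N\Big)^u\sum_i\int F_i^2\,d\nu_j\le\zeta^{2u}\|F\|^2 .
$$

The map $B_u$ factors through the single polynomial $\sum_i\chi_i^uF_i\in\mathcal P_{T+uD}$. By (9), its rank is at most $\rho^un_T$. On its kernel we have $\|B_0F\|\le\zeta^u\|F\|$. The min–max principle therefore gives
$$
\#\{(j,a):\theta_{j,a}<u\}\le\rho^un_T\qquad(u=1,2,\dots). \tag{14}
$$

The case $u=1$ gives the second inequality in (13). For the first, note that for $\theta\ge0$,
$$
\rho^{-2\theta}\le(\rho^2-1)\sum_{u\in\mathbb N,\ u>\theta}\rho^{-2u}.
$$
Jensen's inequality and (14) now give
$$
\sum_j\rho^{-2b_j}\le\frac1{n_T}\sum_{j,a}\rho^{-2\theta_{j,a}}\le(\rho^2-1)\sum_{u\ge1}\rho^{-u}=\rho+1.\qquad∎
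$$

### A.3 Proof of Theorem 4.3

The bound $\Delta_{D,M}\ge\bar r$ follows from (7) with $\mathcal F$ empty. For the other claims, apply Lemma A.1 with $\mathcal F=\{\ell_1,\dots,\ell_n\}$.

**Merging one feature at a time.** Draw $S$ with probabilities $\alpha_S$. Given $S$, draw a coloring $c:[n]\to[k]$ uniformly among those that are injective on $S$. There are $k!\,k^{n-k}$ of these, so
$$
I(S;c)\le\log(k^k/k!)\le k.
$$
Put $Y_0=(c,\pi(S))$. Then
$$
H(S\mid Y_0)\ge H-k-\log M. \tag{15}
$$
Let $S_l$ be the element of $S$ with color $l$, and put $Y_l=(Y_0,S_1,\dots,S_l)$. For each possible value $y$ of $Y_l$, let $\nu_y$ be the unweighted sum of $\nu_S$ over the labels with $\Pr(S\mid Y_l=y)>0$. Then $\nu_{Y_k}=\nu_S$. For $l<k$ we have $\nu_y=\sum_j\nu_{(y,j)}$, where $j$ ranges over the possible values of $S_{l+1}$.

All the measures in this last sum live on one piece, where $g=P/P_0$. Put $\chi_j=P_0\,\ell_j(P/P_0)$, a polynomial of degree at most $D$. A label contributing to $\nu_{(y,j)}$ contains $j$ and no other element of the same color. So (8) shows that Lemma A.3 applies with $\zeta=\sqrt n\,\Lambda^3\eta$. Note that $\log(1/\zeta)=\Lambda-o(\Lambda)$.

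Let $b(Y_l)$ be the exponent that Lemma A.3 assigns to $Y_l$ as a child of $Y_{l-1}$. Telescoping gives
$$
\Phi(\nu_S)-\Phi(\nu_{Y_0})=\log(1/\zeta)\sum_{l=1}^kb(Y_l).
$$
Combine this with (7), (10) and Lemma A.2. If $\sum_l\mathbb E\,b(Y_l)\ge B$ for a constant $B$, then
$$
\mathcal K\ge(\bar r+\lambda B)\Lambda-o(\Lambda). \tag{16}
$$

**Proof of (2).** Let $h=(H-\log M-2k)/k$. We may assume $h>0$. Choose any rational $\lambda>0$ with $3\log\rho\le h$, that is, $\lambda\le e^{h/(3D)}-1$. Gibbs' inequality and the first part of (13) give
$$
H(S_l\mid Y_{l-1})\le2\log\rho\cdot\mathbb E\,b(Y_l)+\log(2\rho).
$$
Sum over $l$ and use (15):
$$
2\log\rho\sum_l\mathbb E\,b(Y_l)\ge kh-k\log\rho\ge2k\log\rho .
$$
So (16) holds with $B=k$. Letting $\lambda$ increase to $e^{h/(3D)}-1$ proves (2).

**Proof of (3).** Put $N=\lfloor n/k\rfloor\ge2$. Now let $Y_0$ be a uniformly random ordered family of $k$ disjoint $N$-subsets of $[n]$, which serve as the color classes. Choose one element uniformly and independently from each class. The resulting $S$ is uniform. Since $M=1$, the argument leading to (16) is unchanged.

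Every node now has $N$ equally likely children, so $\mathbb E\,b(Y_l)\ge1-\rho/N$ by (13). If $\lambda\le\frac12(N^{1/D}-1)$, convexity gives $\rho\le(1+N)/2$, and hence $1-\rho/N\ge1/4$. Thus (16) holds with $B=k/4$. Letting $\lambda$ increase to $\frac12(N^{1/D}-1)$ proves (3). ∎

### A.4 Tools for the constructions

**Accounting.** Each decoder below is independent of $\gamma$, and all encoder means are bounded. A latent with standard deviation $\eta^a$, $a\ge0$, contributes $a\Lambda+O(1)$ to the KL term. We say that it has *cost* $a$. Latents whose posterior is not specified follow the prior and have cost $0$. If $\mathcal R=O(\eta^2)$, the expected total cost is an upper bound on $\Delta_{D,M}$.

We describe encoders as if they were given the label and the parameters of the sample. An actual encoder chooses the cheapest label whose compact parameter set contains a preimage of $x$, and selects such a preimage measurably. This does not raise the cost, and our error bounds are uniform over these choices.

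**Switching between pieces.** Any $M$ polynomial decoders can be combined into one with $M$ pieces at no extra cost. Add a latent $z_0$, and use decoder $i$ when $i$ is the element of $[M]$ nearest to $z_0$. To select decoder $i$, take $z_0\sim\mathcal N(i,\Lambda^{-2})$. This adds $O(\log\Lambda)$ to $\mathcal K$. A wrong decoder is used with probability at most $2e^{-\Lambda^2/8}=o(\eta^2)$, and its conditional mean squared error is $O(1)$.

**Selectors.** The next lemma uses the series truncation of Sherstov (2013).

**Lemma A.4.** *Let $c,w,m\ge1$, and let $\mathcal Y\subseteq\{0,1\}^c$ consist of the words with at most $w$ ones. For each $y\in\mathcal Y$ there is a polynomial $F_y$ of degree at most $w+2(m-1)$ such that, for all $y'\in\mathcal Y$ and standard Gaussian $\varepsilon$,*
$$
\mathbb E\big|F_y(y'+\eta^{1/m}\varepsilon)-\mathbf 1_{y=y'}\big|^2=O(\eta^2).
$$

*Proof.* Take the multilinear indicator of $y$ and discard its monomials of degree greater than $w$, which vanish on $\mathcal Y$. Call the result $f$. In $f$, replace the $j$th variable by
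$$
\tfrac12+(t_j-\tfrac12)(1+4v_j)^{-1/2}.
$$
When $v_j=t_j^2-t_j$, this expression equals $0$ near $t_j=0$ and equals $1$ near $t_j=1$.

Treat $t$ and $v$ as separate variables, and take the Taylor polynomial of total order $m-1$ in $v$ at $0$. Then substitute $v_j=t_j^2-t_j$. The resulting $F_y$ has the stated degree, and $F_y(y'+h)=\mathbf 1_{y=y'}+O(\|h\|^m)$ as $h\to0$. The error is a polynomial in $h$ with no terms of degree below $m$, which gives the claim. ∎

Selecting a word in this way has cost $c/m$.

### A.5 Proof of Theorem 4.4

Rank the labels by decreasing probability, so that the label of rank $i$ has probability at most $1/i$. Assign it to *level* $a$, the least integer $a\ge0$ with $i\le2^{2^a}$. Then $2^a\le1+2\log_2i$. Consider only nonempty levels. Let $p_a$ be the probability of level $a$, and put $s=\sum_a\sqrt{p_a}$. The rank bound and Cauchy–Schwarz give
$$
\sum_ap_a2^a\le1+3H,\qquad s^2\le\Big(\sum_a2^{-a}\Big)\Big(\sum_ap_a2^a\Big)\le2(1+3H).
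$$

Fix $m\geq 1$ and let $m_a=\lceil m\sqrt{p_a}/s\rceil$. Hermite interpolation gives univariate polynomials $h_a$ of degree less than $\sum_am_a$ such that
$$
h_a(t)=\mathbf 1_{a=a'}+O(|t-a'|^{m_{a'}})\quad\text{near each level }a'.
$$

Give the labels in level $a$ distinct words $y(S)\in\{0,1\}^{2^a}$, and apply Lemma A.4 with $c=w=2^a$. Using a separate block of latents $t^{(a)}$ for each level, define
$$
g=\sum_ah_a(t)\sum_{S\text{ in level }a}F_{y(S)}\big(t^{(a)}\big)\,\psi_S(v_1,\dots,v_{r_S}).
$$
Its degree is at most $3m+O(1)$, with a constant that depends only on the data.

Encode a sample with label $S$ in level $a$ as follows:

- center $t$ at $a$, with standard deviation $\eta^{1/m_a}$;
- center $t^{(a)}$ at $y(S)$, with standard deviation $\eta^{1/m}$;
- center $v_1,\dots,v_{r_S}$ at the sample's parameters, with standard deviation $\eta$.

The summand for $S$ reconstructs $x$ with $L^2$ error $O(\eta)$. Every other summand has one factor of $L^2$ norm $O(\eta)$. Its remaining factors are independent of that factor and have bounded second moments. Hence $\mathcal R=O(\eta^2)$. The expected cost is
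$$
\bar r+\sum_ap_a\Big(\frac1{m_a}+\frac{2^a}m\Big)\le\bar r+\frac{s^2+1+3H}m\le\bar r+\frac{3(1+3H)}m .
$$
Taking $m=D/3-O(1)$ proves the first claim.

If $H\ge4k$, then $9+27H<30H$. Also, (2) and $e^x-1\ge x$ give $\Delta_{D,1}-\bar r\ge(H-2k)/(3D)\ge H/(6D)$. ∎

### A.6 Proof of Theorem 4.5

If $M\ge|\mathcal S|$, switch among the decoders $\psi_S$ as in Section A.4. Give the $r_S$ relevant parameters standard deviation $\eta$. This attains $\bar r$.

Now let $M<|\mathcal S|$. For each pair of labels, choose a polynomial that vanishes identically on the image of one parametrization but not on the other. Let $\mathcal F$ be this finite family, and let $d_0$ be its largest degree. Each $f\circ\psi_S$ is either identically zero or nonzero almost everywhere, so Lemma A.1 applies. Fix a rational $\lambda>0$ with $(1+\lambda)^{d_0D}\le3/2$.

For each small $\gamma$, two labels $S\neq S'$ satisfy $\pi(S)=\pi(S')$. Name them so that some $f\in\mathcal F$ vanishes on component $S$ but not on $S'$. On their common piece write $g=P/P_0$, and set
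$$
\chi_1=\sqrt\eta\,P_0^{d_0},\qquad\chi_2=P_0^{d_0}f(P/P_0).
$$
These are polynomials of degree at most $d_0D$. By (8), Lemma A.3 applies to $(\nu_S,\nu_{S'})$ with degree $d_0D$ and $\zeta=\Lambda^2\sqrt{2\eta}$. It gives $b_1+b_2\ge1/2$. Then (10) and Lemma A.2 give
$$
K(\nu_S)+K(\nu_{S'})\ge\lambda\Lambda/4-o(\Lambda).
$$
By (7), $\Delta_{D,M}\ge\bar r+\frac\lambda4\min_S\alpha_S$, a gap that does not depend on $\kappa$. ∎

For polynomial pieces, this two-component step can also be deduced from the Carbery–Wright inequality.

### A.7 Proof of Theorem 4.6

Write $W_i$ for the columns of $W$. The assumptions give Definition 4.1 with every $r_S=k$.

**Lower bounds in (a) and (b).** For each $n_0$-subset $I\subseteq[n]$, let $\omega^I$ be the data law conditioned on $S\subseteq I$. Functionals dual to the columns in $I$ show that $\omega^I$ has $k$ detectable features. Its labels are uniform, with entropy at least $k\log(n_0/k)$.

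The law $\omega$ is the average of the $\omega^I$, and $\mathcal E$ is linear in the data law for a fixed model. So (3) gives the lower bound in (a). Likewise (2) gives $\Delta_{D,M}\ge k(Q_0/e^2)^{1/(3D)}$. This is at least $kQ_0^{1/(6D)}$, because $55>e^4$.

**First upper bound in (a).** We locate the support from coarse to fine, as in heavy-hitter sketches (Cormode & Muthukrishnan, 2005). Let $b=\lceil(n/k)^{1/D}\rceil$, and pad $W$ with zero columns to $kb^D$ atoms. Arrange them as the leaves of $k$ complete $b$-ary trees of depth $D$. Label the nodes by distinct real numbers.

For each depth $l=1,\dots,D$, use $kb$ latents as the coefficients of a univariate polynomial $u_l$ of degree less than $kb$. If $i_l$ denotes the ancestor of leaf $i$ at depth $l$, put
$$
g=\sum_iW_i\prod_{l=1}^Du_l(i_l).
$$
This has degree $D$ in the latents.

Call a node *live* if it is a root or lies on the path to a leaf in $S$. There are at most $k$ live nodes at each depth. We can therefore prescribe $u_l$ on all children of the live nodes at depth $l-1$. Prescribe $0$ on children that are not live, $1$ on live internal nodes, and $s_i$ on live leaves. Then $g=Ws$, and the interpolating coefficients are bounded. Giving every latent standard deviation $\eta$ yields $\mathcal R=O(\eta^2)$ at cost $Dkb$.

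**Second upper bound in (a).** For $D=1$, the decoder $Wz$ has cost $n$, which suffices. Assume $D\ge2$. Put $\tau=n/k\ge2$ and $t=\lceil\log_2(32\tau)\rceil$.

We first assign atoms to slots by the standard random construction of a concentrator (Pinsker, 1973). Place each atom in $t$ independent uniform choices among $2k$ slots. The probability that Hall's condition fails for some set of at most $k$ atoms is at most
$$
\sum_{a=1}^k\binom na\binom{2k}a\Big(\frac a{2k}\Big)^{ta}
\le\sum_{a=1}^k\Big[\frac{e^2\tau}2\Big(\frac a{2k}\Big)^{t-2}\Big]^a
\le\sum_{a\ge1}\Big(\frac{e^2}{16}\Big)^a<1.
$$
So for some assignment, every support can be matched to distinct slots. Split the slots so that each holds at most $b=\lceil\tau t/2\rceil$ atoms. This preserves the matchings and leaves at most $2k+nt/b\le4k$ slots. Also,
$$
b+1\le\tfrac12\tau(\log_2\tau+6)+2\le\tau^4 .
$$

Set $w=m=\lfloor(D+1)/3\rfloor\ge D/4$ and $L=\log_2(b+1)$. We choose $c$ so that the set $\mathcal Y$ of Lemma A.4 has at least $b+1$ words.

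- If $w\ge L$, take $c=\lceil L\rceil$. Then $1+4c/w\le e^{8L/w}\le(b+1)^{12/w}$.
- If $w<L$, take $c=w\big(\lceil(b+1)^{1/w}\rceil-1\big)$. The words with at most one $1$ in each of $w$ equal blocks already number at least $b+1$. Here $1+4c/w\le5(b+1)^{1/w}\le(b+1)^{4/w}$.

Within each slot, give its atoms distinct words $y(i)$, and reserve one further word to mean "empty". The slot has $c$ selector latents $z'$ and one amplitude latent $v$. It contributes
$$
v\sum_iF_{y(i)}(z')\,W_i
$$
to the decoder. The degree is at most $3w-1\le D$.

To encode a sample, match its support to slots. A slot matched to atom $i$ selects $y(i)$ and uses $v\sim\mathcal N(s_i,\eta^2)$. Every other slot selects the empty word and leaves $v$ at the prior. Lemma A.4 gives $\mathcal R=O(\eta^2)$. The cost is at most
$$
k+4kc/m\le k(b+1)^{12/w}\le k\tau^{192/D}.
$$
This construction uses no independence property of $W$.

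**Upper bound in (b).** Put $J=\max\{k,\lfloor kM^{1/k}/e\rfloor\}$. Then $\binom Jk\le M$ and $J\ge kM^{1/k}/(2e)$. Split the atoms into $J$ groups, each of size at most $\lceil n/J\rceil\le7Q$.

Every support is contained in the union of some $k$ groups. For each such union, pad to $\lfloor7Qk\rfloor$ atoms and build the preceding polynomial decoder. Switching among these decoders uses at most $M$ pieces. The cost is at most $k(7Q)^{192/D}\le kQ^{384/D}$.

**Part (c).** For the upper bound, use the decoder $W\tilde z$. Take $(\mu_j,\sigma_j)=(s_j/(1-\eta),\eta)$ on the support and $(0,1)$ elsewhere, as in Lu et al. (2025). Then $\mathcal E=k\Lambda+O(1)$.

For the lower bound, consider any decoder $A\tilde z+a_0$, where $A$ has columns $a_j$. The contribution of a sample $x$ to $\mathcal E$ is
$$
\frac{\big\|x-a_0-\sum_ja_j(1-\sigma_j)\mu_j\big\|^2+\sum_j\|a_j\|^2\sigma_j^2(1-\sigma_j)^2}{2\eta^2}
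+\frac12\sum_j\big(\mu_j^2+\sigma_j^2-1-\log\sigma_j^2\big).
$$
Fix $0<\delta<k$, and suppose this is at most $(k-\delta)\Lambda$. Put $L=2k\Lambda$ and $t_j=\lceil\max\{0,\log(1/\sigma_j)\}\rceil$. The residual norm and each $\|a_j\|\sigma_j|1-\sigma_j|$ are then at most $\eta\sqrt L$, and $|\mu_j|\le\sqrt L$. Consequently,
$$
\|a_j(1-\sigma_j)\mu_j\|\le L\eta e^{t_j},\qquad \sum_jt_j\le(k-\delta)\Lambda+2\kappa .
$$

There are $O(\Lambda^\kappa)$ possible vectors $(t_j)$. For each of them, $x-a_0$ lies within $\eta\sqrt L$ of a fixed sum of $\kappa$ segments with half-lengths $L\eta e^{t_j}$. The corresponding set of $x$ is covered by $3^\kappa e^{\sum_jt_j}$ balls of radius $(\kappa+1)L\eta$.

By the ball condition, all such samples together have probability at most $\Lambda^{O(1)}\eta^\delta=o(1)$, uniformly in the model. Hence $\mathcal E\ge(1-o(1))(k-\delta)\Lambda$. Letting $\delta\to0$ completes the proof. ∎

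### A.8 Proof of Corollary 4.7

The uniform law on $n\ge2$ affinely independent points has one detectable feature, with the barycentric coordinates as the functions $\ell_j$. It has $\bar r=0$. By (3), every sequence of models of fixed width, with decoders in $\mathcal G(D,1)$ and arbitrary encoders, satisfies
$$
\liminf_{\gamma\to0}\ \mathcal E/\Lambda\ge\tfrac18\big(n^{1/D}-1\big) \tag{17}
$$
on this law.

For (a), fix any such sequence, and let $\hat\omega$ be the empirical law of $d+1$ independent samples from $\omega$. The samples are almost surely affinely independent, so (17) holds for $\hat\omega$ with $n=d+1$. The value of $\mathcal E$ on $\omega$ is the expectation of its nonnegative value on $\hat\omega$. Fatou's lemma gives the claim.

For (b), let $q(\cdot|x_i)$ be the prior conditioned on $\{\|g_\eta(z)-x_i\|\le\eta\}$. Then $\mathcal E\le a\Lambda+\frac12$, and (17) gives $n\le(1+8a)^D$. ∎
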